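# Top-k Hierarchical Classification with Unknown Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how long a prediction list must be when the costs in the top-k hierarchical loss are unknown. The class tree and the class probabilities are given. One list must compete, under every cost vector, with the $K$ classes that are Bayes-optimal for that vector, up to a factor $1+\gamma$ plus $\varepsilon$ times the largest cost. For $0<\varepsilon<1$, we show that a random list of at most $\lceil K\Lambda\rceil$ classes does so in expectation on every tree. Here $\Lambda=1/(4\varepsilon)$ if $\gamma=0$, and

$$\Lambda=\ln(1+\gamma/\varepsilon)\,\max_{z\ge1}\frac{1-1/z}{\ln(1+\gamma z)}$$

if $\gamma>0$. The constant is sharp: for fixed $K\ge2$ and $\gamma$, the worst-case length required of a random list is asymptotic to $(K-1)\Lambda$ as $\varepsilon\to0$. For fixed $\gamma$ and $K\to\infty$, deterministic lists of length $(1+o(1))K\Lambda$ suffice. For $K=1$ we determine the deterministic length exactly. In particular, some single class is within the golden ratio of the Bayes risk under all costs at once.

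## Introduction

In top-k hierarchical classification, the classes are the leaves of a tree, and a classifier returns a short list of them. The list is charged $c_d$ if depth $d$ is the first at which all of its members disagree with the correct class. Oh (2017) introduced this loss, which combines the top-k error (Lapin, Hein, and Schiele 2015) with the hierarchical loss of Cesa-Bianchi et al. (2005). He showed that a backward recursion, Algorithm K-H, finds the Bayes-optimal list.

That list depends on the costs, which are hard to know. In the staffing application of Oh (2017), a system suggests job roles and specialties, and $c_d$ is the time a user spends repairing a wrong suggestion. A user who repairs specialties quickly is best served by a list of many different roles. A user who finds every repair slow is best served by the most probable classes. The experiments in that paper fix the costs by hand for one group of data sets and sweep their whole range for the other. We therefore ask whether a somewhat longer list can serve all users at once, and how much longer it must be.

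Work on optimal decoding for hierarchies takes the loss as given (Ramaswamy, Tewari, and Agarwal 2015; Plaud et al. 2025), as does work on the equivalent $k$-median problem in ultrametrics (Draganov et al. 2025). The closest results concern clustering under an uncertain objective. On $n$ points, $O(k\gamma^{-1}\log n)$ centers approximate the best $k$ centers within $1+\gamma$ for all symmetric monotone norms of the distances (Goel and Meyerson 2006; Gupta, Moondra, and Singh 2023; see also Kumar and Kleinberg 2000). When only each point's ranking of the others is known, constant distortion for $k$-median requires $\Omega(2^k\log n)$ centers (Burkhardt et al. 2024). These results treat different uncertainty and determine orders of growth. A standard method in simultaneous approximation is to join optimal solutions for geometrically spaced objectives. It carries over to our problem and gives order $K\log(1/\varepsilon)$ for fixed $\gamma>0$, but its leading constant is too large.

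To our knowledge, the list length needed under unknown hierarchical costs has not been studied. We make three contributions. First, we determine it for random lists, with the exact leading constant as $\varepsilon\to0$, for every $K\ge2$ and every approximation factor. The bound does not depend on the size or depth of the tree. Second, we show that deterministic lists attain the same constant as $K\to\infty$, and we solve the deterministic case $K=1$ exactly. Third, we give one random ranking whose first $M$ entries have expected regret at most $c_1K/(4M)$ for all costs, all $K$ and all $M$.

## Top-k Hierarchical Loss with Unknown Costs

The class set $\mathcal Y$ consists of the leaves of a finite rooted tree, all at depth $D$. Let $\mathcal Y_d$ be the set of nodes at depth $d$, and let $y_d$ be the ancestor of class $y$ at that depth. We fix an input and write $p(y)$ for the conditional probability of $y$. For a vector indexed by classes, such as $p$, we write $p(v)$ for its sum over the classes below node $v$. Our guarantees hold for each input, and hence also on average over inputs.

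A list $S\subseteq\mathcal Y$ *hits* a node if it contains a class at or below that node, and *misses* it otherwise. Let $m_d(S)$ be the total probability of the missed nodes at depth $d$. It is nondecreasing in $d$. A cost vector satisfies $c_1\ge\dots\ge c_D\ge c_{D+1}=0$. With $w_d=c_d-c_{d+1}$, the expected loss is

$$L_c(S)=\sum_{d=1}^D w_d\,m_d(S).\tag{1}$$

The Bayes risk for $K$ predictions is $L_c^*(K)=\min_{|S|\le K}L_c(S)$.

Fix $K$, $\gamma\ge0$ and $0\le\varepsilon<1$. We call a possibly random list $S$ *$(\gamma,\varepsilon)$-universal* if

$$E[L_c(S)]\le(1+\gamma)L_c^*(K)+\varepsilon c_1\quad\text{for every cost vector }c.\tag{2}$$

The expectation is over the choice of $S$, with $c$ fixed. Let $N_{\rm rand}(K,\gamma,\varepsilon)$ be the least $N$ such that every tree and every $p$ admit a universal random list that never has more than $N$ classes. Define $N_{\rm det}$ in the same way for deterministic lists.

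Let $R_d=\min_{|S|\le K}m_d(S)$. This is the probability outside the $K$ most probable nodes at depth $d$, and it is nondecreasing in $d$. Condition (2) is equivalent to

$$E[m_d(S)]\le(1+\gamma)R_d+\varepsilon\quad\text{for every }d.\tag{3}$$

Indeed, the cost vector with $d$ ones followed by zeros turns (2) into (3). The converse follows from (1) and $L_c^*(K)\ge\sum_dw_dR_d$.

Listing the most probable classes needs no costs, but no length makes that rule universal. A node of probability close to one may consist of classes so unlikely that none of them is listed.

## Universal Classifier

All proofs are in the appendix. For $\gamma+\varepsilon>0$, define

$$J_K=\frac{\ln\bigl(1+\frac1{\gamma+\varepsilon}\bigr)}{\ln\bigl(1+\frac1{(1+\gamma)K}\bigr)}.$$

### Single Selection Case ($K=1$)

We begin with a benchmark that makes one prediction.

**Theorem 1.** *If $\gamma+\varepsilon>0$, then $N_{\rm det}(1,\gamma,\varepsilon)=\lceil J_1\rceil-1$. In particular, there is always a class $y$ such that $L_c(\{y\})\le\varphi L_c^*(1)$ for all $c$, where $\varphi=(1+\sqrt5)/2$. No deterministic choice of one class guarantees a smaller factor.*

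Two job roles explain the golden ratio. Suppose the first has probability $1/\varphi\approx0.618$, spread over very many specialties, and the second has probability $0.382$ and a single specialty. If only the role matters, choosing the second loses $0.618$ instead of $0.382$. If only a full match matters, choosing the first loses almost $1$ instead of $0.618$. Both ratios are $\varphi$ in the limit.

### Multiple Selection Case ($K>1$)

With several predictions, the conflict between depths is more severe. Consider Table 1 with $K=3$. For $c=(1,0)$, one class from each role has loss zero. For $c=(1,1)$, that list loses about $5/6$, while the three specialties of role A lose $1/2$. The latter list also loses $1/2$ for $c=(1,0)$, where the Bayes risk is zero.

Table 1: A taxonomy whose two depths call for different lists

| Role | Probability | Number of equally likely specialties |
|---|---|---|
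| A | 1/2 | 3 |
| B | 1/4 | 100 |
| C | 1/4 | 100 |

Repeating this conflict at every depth shows that a depth-independent bound needs the additive term.

**Theorem 2.** *Let $K\ge2$. For every $\gamma\ge0$ and $D$, some instance of depth $D$ has no $(\gamma,0)$-universal list of at most $D(K-1)$ classes, even a random one. If $\gamma\ge1$, every instance of depth $D$ has a deterministic one of at most $D(K-1)+1$ classes.*

From now on let $0<\varepsilon<1$. Put $\ell(s)=\gamma^{-1}\ln(1+\gamma s)$, with $\ell(s)=s$ when $\gamma=0$, and define

$$\kappa=\max_{z\ge1}\frac{1-1/z}{\ell(z)},\qquad \Lambda=\kappa\,\ell(1/\varepsilon).\tag{4}$$

The maximum is attained at some $z^*>1$. For $\gamma=0$ we have $z^*=2$ and $\kappa=1/4$. We will use the identity

$$\ell\bigl(s+z(1+\gamma s)\bigr)=\ell(s)+\ell(z).\tag{5}$$

The following algorithm solves a linear program and rounds it by systematic sampling (Madow 1949).

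> **Algorithm U**
>
> **Input:** the tree, $p$, $K$, $\gamma$, $\varepsilon$
>
> 1. Find $\pi\in[0,1]^{\mathcal Y}$ that minimizes $\pi(\mathcal Y)$ subject to
> $$\sum_{v\in\mathcal Y_d}p(v)\,(1-\pi(v))_+\le(1+\gamma)R_d+\varepsilon\quad\text{for every }d.$$
> 2. Starting at $0$, lay out the classes in depth-first order as consecutive half-open intervals of lengths $\pi(y)$.
> 3. Draw $U$ uniformly from $[0,1)$.
>
> **Output:** the classes whose intervals contain one of $U,U+1,U+2,\dots$

Node $v$ occupies an interval of length $\pi(v)$, so it is missed with probability $(1-\pi(v))_+$. The output is therefore universal and has at most $\lceil\pi(\mathcal Y)\rceil$ classes. Our main theorem bounds this length and shows that the bound is sharp.

**Theorem 3.** *Let $K\ge2$, $\gamma\ge0$ and $0<\varepsilon<1$. Algorithm U outputs at most $\lceil K\Lambda\rceil$ classes, and*

$$(K-1)(\Lambda-1)\le N_{\rm rand}(K,\gamma,\varepsilon)\le\min\bigl\{\lceil K\Lambda\rceil,\ (K-1)\Lambda+J_K+1\bigr\}.$$

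*If $\ell(1/\varepsilon)/\ell(z^*)$ is an integer, the lower bound improves to $(K-1)\Lambda$. For fixed $K$ and $\gamma$,*

$$N_{\rm rand}(K,\gamma,\varepsilon)\sim(K-1)\Lambda\quad\text{as }\varepsilon\to0.$$

The lower bound explains the form of $\kappa$. At each depth, a hard instance presents $K-1$ new nodes whose total probability is $z$ times the excess loss tolerated there. The list must hit a fraction $1-1/z$ of them, and there is room for about $\ell(1/\varepsilon)/\ell(z)$ such depths.

The main work is to show that no tree is worse. By duality, this becomes a problem with known costs and a unit price for each listed class. The recursion of Algorithm K-H then reduces that problem to one integral inequality for each class.

A random list satisfies (2) only on average over the draw. For large $K$, one fixed list does almost as well.

**Theorem 4.** *For fixed $\gamma\ge0$, we have $N_{\rm det}(K,\gamma,\varepsilon)\le(1+o(1))K\Lambda$ as $K\to\infty$, uniformly in $\varepsilon\in(0,1)$. For $K=2$, we have $N_{\rm det}(2,\gamma,\varepsilon)\ge\ell(1/\varepsilon)/\ell(1)-1$.*

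Since $\kappa\ell(1)<1$, the second statement shows that randomization does change the leading constant when $K=2$.

The ranking produced by Algorithm K-H does not depend on $K$. When $\gamma=0$, we can keep this property without knowing the costs. Lay out the classes in depth-first order on $[0,1)$ with lengths $p(y)$. Let $t_0,t_1,\dots=0,\frac12,\frac14,\frac34,\frac18,\dots$ be the binary van der Corput sequence, and draw $U$ uniformly from $[0,1)$. Let $S_M$ consist of the classes containing $U+t_i \pmod 1$ for $0\le i<M$. Skipping repeated classes can only improve the prefixes of this ranking. The construction combines arithmetic sampling (Vilnis et al. 2023) with a standard randomly shifted sequence (Cranley and Patterson 1976). Our contribution is the regret bound and its optimality.

**Theorem 5.** *For all $M\ge1$, $K\ge1$ and $c$,*

$$E[L_c(S_M)]\le L_c^*(K)+\frac{K}{4M}\,c_1.$$

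*If $K\ge2$ divides $2M$, no rule that selects $M$ classes without seeing $c$ guarantees an additive term smaller than $\frac{K-2}{K-1}\cdot\frac K{4M}c_1$.*

Thus, with no extra classes at all, the minimax regret caused by not knowing the costs tends to $c_1/4$ as $K\to\infty$.

## Numerical Comparison

We compare Theorem 3 with the geometric spacing method mentioned in the introduction. Divide the depths into at most $\lceil\ell(1/\varepsilon)/\ell(1)\rceil$ consecutive groups, within each of which $\ell(R_d/\varepsilon)$ varies by at most $\ell(1)$. For each group, list the best $K$ classes for its greatest depth $d'$. By (5), every $d$ in the group satisfies $m_d\le R_{d'}\le(1+\gamma)R_d+\varepsilon$, so this deterministic list is universal. Its leading constant exceeds ours by a factor of $4$ at $\gamma=0$ and about $3$ at $\gamma=1$. At $\gamma=0$, randomly shifted groups of twice the width reduce the factor to $2$.

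Table 2 evaluates the worst-case bounds for $K=10$. The lower bounds come from inequality (11) in the appendix and apply to every random list.

Table 2: List length needed to compete with the best 10 classes under all costs

| $1+\gamma$ | $\varepsilon$ | Lower bound | Algorithm U (random) | Geometric spacing (deterministic) |
|---|---|---|---|---|
| 1 | 0.25 | 9 | 10 | 40 |
| 1 | 0.05 | 45 | 50 | 200 |
| 1.5 | 0.01 | 27 | 30 | 100 |
| 2 | 0.01 | 20 | 23 | 70 |
| 2 | 0.001 | 30 | 34 | 100 |

## Conclusion

We have measured how many predictions can replace knowledge of the costs in the top-k hierarchical loss. For $K\ge2$ and random lists, the answer is asymptotically $(K-1)\Lambda$ as $\varepsilon\to0$, and $\lceil K\Lambda\rceil$ classes always suffice. The guarantee also tolerates estimation error. If the estimated probabilities are within total variation distance $\delta$ of the true ones, each $m_d$ and $R_d$ changes by at most $\delta$, so $\varepsilon$ increases by at most $(2+\gamma)\delta$.

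Some questions remain. We have not determined the deterministic constant for fixed $K\ge2$, or the exact length for every fixed $\varepsilon$. Our upper bound also relies on the tree structure, and we do not know the corresponding constant for directed acyclic graphs.

## Appendix: Proofs

### The Main Inequality

Throughout this subsection, $0<\varepsilon<1$. Fix a possibly empty list $S_0$ and an integer $k\ge1$. Call a non-root node *open* if $S_0$ misses it. Descendants of open nodes are open. Let

$$R'_d=\min_{|T|\le k}m_d(S_0\cup T).$$

This is the probability of the open nodes at depth $d$ other than the $k$ most probable ones.

**Lemma 1.** *For every cost vector $c$, some list $S$ satisfies*

$$|S|+L_c(S_0\cup S)\le k\Lambda+\varepsilon c_1+(1+\gamma)\sum_dw_dR'_d.\tag{6}$$

*Proof.* If $c_1=0$, take $S=\emptyset$. Assume $c_1>0$.

*Step 1: the list.* For an open node $v$ at depth $d$, define

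$$r(v)=w_dp(v)+\max_{v'\text{ child of }v}r(v'),$$

where an empty maximum is zero. This is the recursion of Algorithm K-H. Call an open node *rich* if $r(v)>1$ and *poor* otherwise. Descendants of poor nodes are poor. Call a rich node *critical* if it has no rich child. Critical nodes have disjoint subtrees. From each critical node, descend to a class by always taking a child of greatest $r$. Let $S$ consist of these classes.

Assign weights to nodes as follows. A poor node at depth $d$ has $\tilde w(v)=w_d$. A critical node at depth $d$ has the weight $\tilde w(v)\in[0,w_d]$ for which

$$\tilde w(v)p(v)+\max_{v'\text{ child of }v}r(v')=1.$$

All other nodes have weight zero.

The terms $\tilde w(v)p(v)$ sum to exactly $1$ along each chosen descent. The poor nodes outside these descents are precisely the nodes missed by $S_0\cup S$, because every rich node has a critical node at or below it. Writing $b_y=\sum_d\tilde w(y_d)$, we obtain

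$$|S|+L_c(S_0\cup S)=\sum_v\tilde w(v)p(v)=\sum_yp(y)\,b_y.\tag{7}$$

*Step 2: a constraint on each path.* For $0<u\le c_1$, let $d(u)$ be the depth with $c_{d+1}<u\le c_d$. For a class $y$ with $p(y)>0$, put $q_y(u)=p(y_{d(u)})$. This function is positive and nondecreasing.

The poor nodes on the path to $y$ form a possibly empty final segment. The only other node on the path that can have positive weight is a critical node immediately above that segment. Hence $y_{d(u)}$ is open for $0<u<b_y$, and

$$\int_0^{b_y}q_y(u)\,du=\sum_d\tilde w(y_d)p(y_d)\le1.\tag{8}$$

If the path has a critical node, the last inequality follows from the choice of its weight. Otherwise the sum is zero or is bounded by $r$ at the first poor node.

*Step 3: dividing the right side of (6) among the classes.* Put $e(u)=\varepsilon c_1+\gamma u$. Then

$$\int_a^{a+\Delta}\frac{du}{e(u)}=\ell\bigl(\Delta/e(a)\bigr).$$

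In particular, the integral over $[0,c_1]$ is $\ell(1/\varepsilon)$. The right side of (6) therefore equals

$$\varepsilon c_1+\int_0^{c_1}\Bigl[(1+\gamma)R'_{d(u)}+\frac{k\kappa}{e(u)}\Bigr]du.$$

The integrand is at least

$$\sum_{v\in\mathcal Y_{d(u)}\text{ open}}\min\Bigl\{(1+\gamma)p(v),\frac\kappa{e(u)}\Bigr\}.$$

To see this, use the second entry of the minimum for the $k$ most probable open nodes and the first entry for the rest. Now divide each term among the classes below $v$ in proportion to their probabilities, and discard the share of class $y$ for $u>b_y$. The right side of (6) is then at least $\sum_yp(y)B_y$, summed over classes of positive probability, where

$$B_y=\varepsilon c_1+\int_0^{b_y}\min\Bigl\{1+\gamma,\frac\kappa{e(u)q_y(u)}\Bigr\}du.$$

By (7), it remains to prove $B_y\ge b_y$.

*Step 4: one class.* Since $eq_y$ is nondecreasing, there is $a\in[0,b_y]$ such that the minimum is its first entry on $(0,a)$ and its second on $(a,b_y)$. Put $\Delta=b_y-a$. Then

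$$B_y=a+e(a)+\kappa\int_a^{b_y}\frac{du}{e(u)q_y(u)}.$$

If $\Delta\le e(a)$, we are done. Otherwise let $z=\Delta/e(a)>1$. Both $1/e$ and $1/q_y$ are nonincreasing. Chebyshev's integral inequality, the Cauchy–Schwarz inequality and (8) give, in turn,

$$\int_a^{b_y}\frac1{eq_y}\ \ge\ \frac1\Delta\int_a^{b_y}\frac1e\int_a^{b_y}\frac1{q_y}\ \ge\ \frac{\ell(z)}\Delta\cdot\frac{\Delta^2}{\int_a^{b_y}q_y}\ \ge\ \Delta\,\ell(z).$$

By (4), $\kappa\Delta\ell(z)\ge\Delta(1-1/z)=\Delta-e(a)$. Hence $B_y\ge a+\Delta=b_y$. ∎

**Lemma 2.** *There is $\pi\in[0,1]^{\mathcal Y}$ with $\pi(\mathcal Y)\le k\Lambda$ and*

$$\sum_{v\in\mathcal Y_d\text{ open}}p(v)(1-\pi(v))_+\le(1+\gamma)R'_d+\varepsilon\quad\text{for every }d.\tag{9}$$

*Proof.* Minimize $E|S|$ over distributions on lists subject to $E[m_d(S_0\cup S)]\le(1+\gamma)R'_d+\varepsilon$ for all $d$. This finite linear program is feasible, since $S=\mathcal Y$ is allowed. By duality, its value is

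$$\max_{w\ge0}\min_S\Bigl\{|S|+\sum_dw_d\bigl[m_d(S_0\cup S)-(1+\gamma)R'_d-\varepsilon\bigr]\Bigr\}.$$

Every $w\ge0$ arises from a cost vector, so Lemma 1 bounds the value by $k\Lambda$. For an optimal distribution, set $\pi(y)=\Pr(y\in S)$. By the union bound, $S$ misses $v$ with probability at least $(1-\pi(v))_+$. This gives (9). ∎

### Proof of Theorem 1

Fix a most probable node $v_d$ at each depth. The next lemma holds for every $K$.

**Lemma 3.** *If $\gamma+\varepsilon>0$, there is a list $S_0$ with $|S_0|<J_K$ that, at each depth $d$, either satisfies (3) or hits $v_d$.*

*Proof.* Start with the empty list and visit $d=D,\dots,1$. If neither condition holds at $d$, add a class below $v_d$.

Track $\Phi=1-m_d(S_0)+\gamma+\varepsilon$ at the current depth. It starts at $\gamma+\varepsilon$, does not decrease when we move up, and never exceeds $1+\gamma+\varepsilon$. Just before an addition,

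$$m_d(S_0)>(1+\gamma)R_d+\varepsilon\ge(1+\gamma)(1-Kp(v_d))+\varepsilon,$$

so $(1+\gamma)Kp(v_d)>\Phi$. The addition increases $\Phi$ by $p(v_d)$, and thus multiplies it by more than $1+1/((1+\gamma)K)$. There are fewer than $J_K$ additions. ∎

For $K=1$, hitting $v_d$ implies (3). Lemma 3 therefore proves the upper bound.

For the lower bound, let $n=\lceil J_1\rceil-1$. Since $\varepsilon<1$, we have $1\le n<J_1$. Define $t>0$ by $(1+t)^n=1+1/(\gamma+\varepsilon)$, so that $t>1/(1+\gamma)$. Put

$$Q_i=t(1+t)^{i-1}(\gamma+\varepsilon),\qquad \sigma_i=Q_1+\dots+Q_i.$$

Then $\sigma_n=1$ and $Q_i=t(\sigma_{i-1}+\gamma+\varepsilon)$.

Build a tree of depth $n$ with $n$ branches at the root. Branch $i$ has probability $Q_i$ and is a single path down to depth $n+1-i$. If $i>1$, it then splits into $B$ equally likely paths.

A list of fewer than $n$ classes misses some branch $i$. At depth $d=n+1-i$, it has $m_d\ge1-\sigma_{i-1}-n/B$. On the other hand,

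$$(1+\gamma)R_d+\varepsilon\le(1+\gamma)(1-Q_i)+\varepsilon<1-\sigma_{i-1}.$$

For large $B$, every such list violates (3).

Finally, let $\varepsilon=0$ and $\alpha=1+\gamma>1$. The condition $J_1\le2$ reads $(1+1/\alpha)^2\ge\alpha/(\alpha-1)$. This is equivalent to $\alpha^2-\alpha-1\ge0$, that is, $\alpha\ge\varphi$. ∎

### The Hard Instances for $K\ge2$

Let $Q_1,\dots,Q_n>0$ have partial sums $\sigma_i$, with $\sigma_0=0$ and $\sigma_n\le1$. The *comb* with these parameters has depth $n$ and a path $s_0,\dots,s_n$ starting at the root. Besides $s_i$, node $s_{i-1}$ has $K-1$ children called *teeth*, each of probability $Q_i/(K-1)$. Each tooth above depth $n$ splits at once into $B$ equally likely paths. The class $s_n$ has probability $1-\sigma_n$.

Depth $i$ consists of $s_i$, the $K-1$ new teeth, and fragments of earlier teeth. The fragments have total probability $\sigma_{i-1}$, and each has probability at most $1/B$. In particular, $R_i\le\sigma_{i-1}$.

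Suppose a universal random list has at most $N$ classes, and hits $h_i$ teeth of depth $i$ in expectation. By (3),

$$\sigma_{i-1}-\frac NB+Q_i\Bigl(1-\frac{h_i}{K-1}\Bigr)\le(1+\gamma)\sigma_{i-1}+\varepsilon.$$

Therefore

$$h_i\ge(K-1)\Bigl(1-\frac{\varepsilon+\gamma\sigma_{i-1}+N/B}{Q_i}\Bigr).\tag{10}$$

The teeth have disjoint subtrees, so $N\ge\sum_ih_i$.

### Proof of Theorem 2

For the lower bound, take the comb with $n=D$ and $Q_i=\delta^{D-i}/2$, where $\delta$ is small. Suppose there is a $(\gamma,0)$-universal list with $N=D(K-1)$.

We have $\sigma_{i-1}/Q_i\le\delta/(1-\delta)$. Taking $\delta$ small and then $B$ large, (10) forces $\sum_ih_i>D(K-1)-1/2$. Also $p(s_D)\ge1/4$, so (3) shows that $s_D$ is missed with probability at most $4(1+\gamma)\sigma_{D-1}<1/2$. The expected length exceeds $D(K-1)$, a contradiction.

For the upper bound, descend from the root along most probable children to a class $y$, and list it. For each $d$, add one class below each of the $K-1$ most probable nodes of $\mathcal Y_d\setminus\{y_d\}$, or below all of them if there are fewer.

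Fix $d$. If $|\mathcal Y_d|\le K$, or if $y_d$ belongs to some set of $K$ most probable nodes, then $m_d\le R_d$. Otherwise the $K-1$ chosen nodes and the next most probable node $v\ne y_d$ form such a set $T$, and $m_d\le R_d+p(v)$.

Let $j\le d$ be the first depth at which $y_j$ has no member of $T$ at or below it. Some sibling of $y_j$ does have one. By the choice of $y$, we get $p(v)\le p(y_j)\le R_d$. Thus $m_d\le2R_d$. ∎

### Proof of Theorem 3

Lemma 2 with $S_0=\emptyset$ and $k=K$ bounds the linear program in Algorithm U by $K\Lambda$.

For the other upper bound, take $S_0$ from Lemma 3 and apply Lemma 2 with $k=K-1$. Round the resulting $\pi$ as in Algorithm U, and add $S_0$. The length is at most $(K-1)\Lambda+J_K+1$. At a depth where $S_0$ hits $v_d$, we have $R'_d\le R_d$, so (9) gives (3). At every other depth, $S_0$ already satisfies (3).

For the lower bound, let $z>1$ and $n\ge1$ satisfy $n\ell(z)\le\ell(1/\varepsilon)$. Define $Q_i=z(\varepsilon+\gamma\sigma_{i-1})$. By (5), $\ell(\sigma_i/\varepsilon)=i\ell(z)$, so $\sigma_n\le1$ and the comb exists. Summing (10) and letting $B\to\infty$ gives

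$$N_{\rm rand}(K,\gamma,\varepsilon)\ge(K-1)\,n\,(1-1/z).\tag{11}$$

This also holds trivially for $n=0$. Take $z=z^*$ and $n=\lfloor\ell(1/\varepsilon)/\ell(z^*)\rfloor$. Since $\Lambda=(1-1/z^*)\ell(1/\varepsilon)/\ell(z^*)$, both lower bounds follow.

Finally, fix $K$ and $\gamma$ and let $\varepsilon\to0$. Then $\Lambda\to\infty$. If $\gamma>0$, the term $J_K$ stays bounded. If $\gamma=0$, it is $O(\log(1/\varepsilon))=o(\Lambda)$. ∎

### Proof of Theorem 4

We use iterated rounding with the usual rank argument for laminar families (Lau, Ravi, and Singh 2011). Monotonicity lets us control all depths with few equations.

**Lemma 4.** *Let $\pi\in[0,1]^{\mathcal Y}$ and $0<\tau_1\le\dots\le\tau_D$. Suppose $p(v)\le\tau_d$ whenever $v\in\mathcal Y_d$ and $\pi(v)<1$. For each integer $t\ge1$, there is a list $S$ with $|S|\le(1+2^{-t})\pi(\mathcal Y)+20$ and*

$$m_d(S)\le\sum_{v\in\mathcal Y_d}p(v)(1-\pi(v))_++32t\tau_d\quad\text{for every }d.$$

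*Proof.* Call $v$ *full* if $\pi(v)\ge1$. Let $P$ be the polytope of vectors $\xi\in[0,1]^{\mathcal Y}$ with $\xi(v)\ge1$ at full nodes and $\xi(v)\le1$ at the others. It contains $\pi$.

If $y_d$ is full, put $f_d(y)=g_d(y)=1$. Otherwise put $f_d(y)=p(y_d)/\tau_d$ and $g_d(y)=0$. Both quantities lie in $[0,1]$ and are nonincreasing in $d$. Moreover,

$$\sum_{v\in\mathcal Y_d\text{ not full}}p(v)\xi(v)=\tau_d\sum_y\bigl(f_d(y)-g_d(y)\bigr)\xi(y).\tag{12}$$

Start from $\xi=\pi$ and perform $t$ rounds. In a round, let $F$ be the set of non-integer coordinates, let $W=\xi(F)$, and freeze the other coordinates. The sums $G_d=\sum_{y\in F}f_d(y)\xi(y)$ are nonincreasing and lie in $[0,W]$. Grouping the depths by $\lfloor G_d/16\rfloor$ gives at most $W/16+1$ intervals. Require $G_d$ to keep its value at both ends of each interval. Do the same with $g$ in place of $f$, and require $\xi(F)$ to keep its value. These are at most $W/4+5$ equations.

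Move to a vertex of the part of $P$ defined by these equations and the frozen coordinates. The new sums are still monotone in $d$, so each changes by less than $16$. Thus (12) changes by at most $32\tau_d$.

Suppose the vertex has $n$ non-integer coordinates. Restricted to them, the tight constraints have rank $n$. The tight node constraints restrict to a laminar family of sets with integer sums. Take a maximal linearly independent subfamily, and remove from each member the smaller members that it contains. The resulting sets are disjoint and have integer sums, and they are nonempty by independence. Each therefore has at least two coordinates, so the node constraints have rank at most $n/2$. It follows that $n\le W/2+10$.

The next value of $W$ is at most $n$. After $t$ rounds, at most $2^{-t}\pi(\mathcal Y)+20$ coordinates are non-integer. Let $S$ be the support of the final $\xi$. Since $\xi(\mathcal Y)=\pi(\mathcal Y)$, its size is as claimed. It hits every full node, and the indicator that it misses any other node $v$ is at most $1-\xi(v)$. The bound on $m_d(S)$ follows from (12). ∎

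Now let $t=\lceil\log_2K\rceil$, with $K$ large enough that $32t<\sqrt K$. Put

$$\theta=\bigl(1-32t/\sqrt K\bigr)^{-1},\qquad \tau_d=(\varepsilon+\gamma R_d)/\sqrt K.$$

Apply Lemma 2 with $S_0=\emptyset$, $k=K$ and parameters $(\gamma/\theta,\varepsilon/\theta)$. This change multiplies $\Lambda$ by at most $\theta$. That is immediate for $\gamma=0$, and follows from $\ln(1+\gamma z/\theta)\ge\ln(1+\gamma z)/\theta$ for $\gamma>0$. We obtain $\pi(\mathcal Y)\le\theta K\Lambda$ and

$$\sum_{v\in\mathcal Y_d}p(v)(1-\pi(v))_+\le R_d+(\varepsilon+\gamma R_d)/\theta.\tag{13}$$

Call $v\in\mathcal Y_d$ *heavy* if $p(v)>\tau_d$. Let $u_1,\dots,u_n$ be the heavy nodes with no heavy proper descendant, at depths $d_1\le\dots\le d_n$. Their subtrees are disjoint. With $\rho=\ell(1/\varepsilon)/\ell(\sqrt K)$, we claim that $n\le4K\rho$.

Put $A_i=\tau_{d_1}+\dots+\tau_{d_i}\le1$, with $A_0=0$. If $1/\varepsilon\le\sqrt K$, then $n\le\sqrt K/\varepsilon\le K\rho$ by concavity of $\ell$.

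Otherwise $\rho\ge1$. Any $K$ classes miss at least $i$ of $u_1,\dots,u_{i+K}$, together with all their descendants. Hence $R_{d_{i+K}}\ge A_i$. Whenever $i+2K\le n$, it follows that

$$A_{i+2K}\ge A_i+K\tau_{d_{i+K}}\ge A_i+\sqrt K(\varepsilon+\gamma A_i).$$

By (5), $\ell(A_i/\varepsilon)$ grows by at least $\ell(\sqrt K)$ every $2K$ steps. Thus $\lfloor n/(2K)\rfloor\le\rho$, which proves the claim.

Raise $\pi$ to $1$ at one class below each $u_i$. This preserves (13) and gives $\pi(v)\ge1$ at every heavy node, so Lemma 4 applies. Since $1/\theta+32t/\sqrt K=1$, the resulting list satisfies (3). Its length is at most

$$\Bigl(1+\frac1K\Bigr)\Bigl(\theta+\frac4{\kappa\,\ell(\sqrt K)}\Bigr)K\Lambda+20.$$

Because $\Lambda\ge\kappa\ell(1)$, this is $(1+o(1))K\Lambda$ uniformly in $\varepsilon$.

For $K=2$, let $n=\lceil\ell(1/\varepsilon)/\ell(1)\rceil-1$, and choose $z>1$ with $n\ell(z)\le\ell(1/\varepsilon)$. Use the comb from the proof of Theorem 3, and suppose a deterministic universal list has fewer than $n$ classes. For large $B$, (10) gives $h_i>0$ for every $i$. The list must then hit all $n$ teeth, a contradiction. ∎

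### Proof of Theorem 5

Let $n$ be the power of two with $n\le M<2n$. The points $t_0,\dots,t_{M-1}$ comprise all multiples of $1/n$ in $[0,1)$ and $M-n$ odd multiples of $1/(2n)$. On the circle, they leave $2n-M$ gaps of length $1/n$. All other gaps have length $1/(2n)$.

A node of probability $q$ is an arc of length $q$. It is missed with probability $\sum_g(g-q)_+$, where $g$ ranges over the gap lengths. If $q\le1/(2n)$, its expected contribution to $m_d$ is $q(1-Mq)\le1/(4M)$. Otherwise its contribution is

$$q(2n-M)(1/n-q)_+\le\frac{2n-M}{4n^2}\le\frac1{4M}.$$

Applying this to the $K$ most probable nodes at depth $d$ gives $E[m_d(S_M)]\le R_d+K/(4M)$. The equivalence of (2) and (3) proves the upper bound.

For the lower bound, suppose that $M$ classes always achieve the additive term $\varepsilon c_1$. Take the comb of depth $j=2M/K$ with every $Q_i=1/j$. Summing (10) with $\gamma=0$ and letting $B\to\infty$ gives $M\ge(K-1)j(1-j\varepsilon)$. This rearranges to

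$$\varepsilon\ge\frac{K-2}{K-1}\cdot\frac K{4M}.\qquad∎$$
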